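# Exact matrix completion by inexact alternating projections: unbiased Lanczos errors and a sharp worst-case threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the inexact regularized alternating projection method of Bellavia, Rebegoldi and Silei recovers a randomly sampled $n\times n$ low-rank matrix from the spectral starting point. Suppose that rank, coherence and condition number are bounded. If the projections are computed by randomly started Lanczos iterations, then $O(n\log^2 n)$ entries suffice for exact recovery, at a linear rate that does not depend on the inexactness tolerance. The reason is that the Lanczos approximation of a truncated Singular Value Decomposition is unbiased up to second order, even when it is stopped adaptively. If the projections are only required to satisfy the inexactness conditions of the method, the number of entries needed is $n^{3/2}$, up to logarithmic factors. Above this threshold every admissible run recovers the matrix. Below it, arbitrarily small relative errors can drive the iterates to infinity, even for the all-ones matrix.

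## 1 Introduction

Let $M\in\mathbb R^{n_1\times n_2}$ be a matrix of rank $r$ whose entries are known on an index set $\Omega$. Its completion can be posed as the nonconvex feasibility problem

$$\text{find } W\in\mathcal C\cap\mathcal C_r,\qquad \mathcal C=\{W: W_{ij}=M_{ij}\text{ on }\Omega\},\quad \mathcal C_r=\{W:\operatorname{rank}W\le r\}.\tag{1.1}$$

Alternating projection methods for (1.1) need a truncated Singular Value Decomposition (SVD) at each iteration. On large problems this is only approximated, by a Krylov solver. Bellavia, Rebegoldi and Silei [5] accounted for this in iRAPM, an inexact version of the regularized method of [2] whose accuracy is governed by a parameter $\zeta\in(0,1]$.

They proved that bounded iterates converge to a stationary point. This leaves open whether the iterates are bounded and whether their limit is $M$. In their experiments $M$ is recovered about equally well for $\zeta$ ranging from $10^{-9}$ to $10^{-3}$, although such values guarantee only a minute fraction of the decrease given by an exact projection.

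### 1.1 Contribution of the paper

We answer the recovery question for entries observed independently with probability $p$. Consider an $n\times n$ matrix with coherence $\mu_0$ and condition number $\kappa$, and start from the usual spectral estimate.

1. **Lanczos projections.** With $O(\mu_0\kappa^2r^2n\log^2n)$ entries, iRAPM with randomly started Lanczos projections converges to $M$ with high probability, with linear rate $1-cp$. Neither the sample size nor the rate depends on $\zeta$ (Theorem 4.4 and Corollary 4.6). No resampling, trimming or incoherence penalty is used.

2. **Arbitrary admissible projections.** If the number of entries is also at least $C\sqrt{(1-\zeta)\mu_0}\,\kappa r n^{3/2}$, then every run that satisfies the inexactness conditions converges to $M$ (Theorem 4.5 and Corollary 4.6).

3. **The exponent $3/2$ is sharp.** For every fixed $\zeta<1$, the all-ones matrix admits a divergent admissible run whenever the expected number of entries lies between $n\log^6n$ and $n^{3/2}/\log^{10}n$ (Theorem 5.1).

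Thus, at nearly optimal sample sizes, no fixed inexact tolerance guarantees recovery by itself, while every tolerance does so for the Lanczos solver.

The first result rests on a bound for the bias of the Lanczos method (Theorem 3.1) and on a deterministic bound for the growth of row and column norms. The third rests on an amplification mechanism. Many perturbed rows relax one after another, and the errors allowed during each relaxation push the remaining rows further out.

### 1.2 Related works

Local convergence of inexact alternating projections is studied in [9], and the local rate of exact hard thresholding for matrix completion in [17]. Lanczos errors in the convex singular value thresholding method are analyzed in [4], where convergence is obtained for summable errors. None of these works proves recovery from a computable starting point for inexact projections onto $\mathcal C_r$.

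Wei, Cai, Chan and Leung [18] proved recovery for Riemannian methods from about $n^{3/2}$ entries. They showed that the spectral estimate then lies within distance of order $\sqrt p\,\sigma_r(M)$ of $M$. Our Theorem 4.5 uses this idea, and Theorem 5.1 shows that the exponent cannot be improved for iRAPM once relative errors are allowed.

Sample sizes nearly linear in $n$ were obtained for exact gradient and projected gradient iterations by leave-one-out arguments [15, 8]. Those arguments compare runs on slightly different samples, so they do not readily apply to a solver whose stopping index depends discontinuously on the data. Cai, Lu and You [6] need only $O(\mu_0nr\log n\log(n\kappa))$ entries, which is better than our bound in $r$ and $\kappa$. They reach the ball of radius $\sqrt p\,\sigma_r(M)$ by a dedicated multiscale initialization on independent subsamples. Here we study what inexact projections do outside that ball, on a single sample.

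Several ingredients have precedents.

- The edge-counting estimate in Lemma 4.1 follows [13].
- Supermartingales control row norms in [12], with a fresh sample at each step.
- The rotational invariance of randomly started Lanczos iterations is classical [14].
- Low-rank approximation with missing data is known to have unbounded minimizing sequences [10].
- Long gradient paths are built from separated time scales in [11].

### 1.3 Outline

Section 2 recalls iRAPM and collects auxiliary facts. Section 3 bounds the Lanczos bias. Recovery is proved in Section 4 and divergence in Section 5. The probabilistic estimates of Section 2 are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notations and basic definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. As in [5], $[G]_1$ is the $r$-truncated SVD of $G$. The maps $P_\Omega$ and $P_{\bar\Omega}$ keep the entries inside and outside $\Omega$, so that $\mathcal P_{\mathcal C}(W)=P_\Omega M+P_{\bar\Omega}W$. For $Y$ of rank $r$, $P_Y$ is the orthogonal projector onto the tangent space $\mathcal T_Y$ of $\mathcal C_r$ at $Y$.

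Let $M=U\Sigma V^T$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and set

$$n=\max\{n_1,n_2\}\ge2,\qquad \kappa=\sigma_1/\sigma_r,\qquad \nu=\max_{i,j}\{\|U^Te_i\|^2,\|V^Te_j\|^2\}.$$

For square matrices, $\nu=\mu_0r/n$. Each index belongs to $\Omega$ independently with probability $p$.

A starting point $Y^0\in\mathcal C_r$ is *incoherent* if all its rows and columns have norm at most $2\sigma_1\sqrt\nu$. It may depend on $\Omega$. The *spectral starting point* is $Y_{sp}=[p^{-1}P_\Omega M]_1$, that is, the matrix $Y^0$ used in [5] multiplied by $1/p$.

### 2.2 The inexact regularized alternating projection method

We fix regularization parameters $\lambda,\mu>0$ and set $\theta=\mu/(1+\mu)$. The letters $c,C$ denote positive constants that depend only on $\lambda$ and $\mu$, and may change from line to line.

> **Algorithm 1 (iRAPM [5]).** Choose $Y^0\in\mathcal C_r$ and set $X^0=\mathcal P_{\mathcal C}(Y^0)$. For $k=0,1,\dots$
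>
> **Step 1.** Set $X^{k+1}=\mathcal P_{\mathcal C}\big((X^k+\lambda Y^k)/(1+\lambda)\big)$ and $G^k=(1-\theta)Y^k+\theta X^{k+1}$.
>
> **Step 2.** Compute an approximation $Y^{k+1}\in\mathcal C_r$ of $\hat Y^{k+1}=[G^k]_1$.

The accuracy of Step 2 is measured through

$$\begin{aligned}Q^{k+1}(W)&=\tfrac1{2\theta}\big(\|W-G^k\|^2-\|Y^k-G^k\|^2\big)\\&=\tfrac1{2\mu}\|W-Y^k\|^2+\tfrac12\|X^{k+1}-W\|^2-\tfrac12\|X^{k+1}-Y^k\|^2 .\end{aligned}$$

A run is *admissible* if it satisfies the two conditions of [5] for all $k$:

$$Q^{k+1}(Y^{k+1})\le\zeta\, Q^{k+1}(\hat Y^{k+1}),\tag{2.1}$$

$$\|Y^{k+1}-\hat Y^{k+1}\|^2\le-\tfrac{1-\zeta}{\zeta}\,Q^{k+1}(Y^{k+1}).\tag{2.2}$$

It is *monotone* if it satisfies (2.1) with $\zeta=0$. Admissible runs are monotone. We use the abbreviations

$$E^k=Y^k-M,\qquad \xi_k=Y^{k+1}-\hat Y^{k+1},\qquad b_k=\|\hat Y^{k+1}-Y^k\|,$$

$$L_k=\tfrac12\|X^k-Y^k\|^2,\qquad Z^k=(1+\lambda)^{-1}P_{\bar\Omega}(X^k-Y^k).$$

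Since $X^k\in\mathcal C$, Step 1 gives $X^{k+1}-Y^k=Z^k-P_\Omega E^k$. Hence

$$G^k-Y^k=\theta(Z^k-P_\Omega E^k),\qquad 2L_k=\|P_\Omega E^k\|^2+(1+\lambda)^2\|Z^k\|^2.\tag{2.3}$$

The second expression for $Q^{k+1}$ then yields

$$L_k-L_{k+1}\ge\lambda\|Z^k\|^2+\tfrac1{2\mu}\|Y^{k+1}-Y^k\|^2-Q^{k+1}(Y^{k+1}).\tag{2.4}$$

In a monotone run $L_k$ is therefore nonincreasing. Moreover, both $\hat Y^{k+1}$ and $Y^{k+1}$ are at least as close to $G^k$ as $Y^k$ is, so

$$\max\{b_k,\|Y^{k+1}-Y^k\|\}\le2\|G^k-Y^k\|\le3\sqrt{L_k}.\tag{2.5}$$

### 2.3 Auxiliary results

**Lemma 2.1.** *Let $Y$ have rank $r$ and let $\|R\|\le\epsilon\sigma_r(Y)$ with $\epsilon\le1/10$. Set $G=Y+R$ and $\hat Y=[G]_1$. Then:*

*(i) $(1-2\epsilon)\|W-\hat Y\|^2\le\|W-G\|^2-\|\hat Y-G\|^2\le(1+2\epsilon)\|W-\hat Y\|^2$ for all $W\in\mathcal C_r$;*

*(ii) $\|\hat Y-Y-P_YR\|\le3\epsilon\|\hat Y-Y\|$.*

*Proof.* If $N\perp\mathcal T_Y$ and $\|N\|_2=\sigma_r(Y)$, then $Y$ is a nearest point of $\mathcal C_r$ to $Y\pm N$. Expanding $\|Y\pm N-W\|^2\ge\|N\|^2$ and rescaling $N$ gives

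$$|\langle N,W-Y\rangle|\le\frac{\|N\|_2}{2\sigma_r(Y)}\|W-Y\|^2\qquad(N\perp\mathcal T_Y,\ W\in\mathcal C_r).\tag{2.6}$$

Let $\hat N=G-\hat Y$. We have $\|\hat N\|\le\|R\|$ and $\sigma_r(\hat Y)\ge(1-\epsilon)\sigma_r(Y)$. The middle term in (i) equals $\|W-\hat Y\|^2-2\langle\hat N,W-\hat Y\rangle$, so (i) follows from (2.6) applied at $\hat Y$.

For (ii), let $D=\hat Y-Y$, so that $D-P_YR=(I-P_Y)D-P_Y\hat N$. By (2.6) and $\|D\|\le2\|R\|$, the first term has norm at most $\epsilon\|D\|$. Since $Y^T\hat N=-D^T\hat N$ and $\hat NY^T=-\hat ND^T$, the second has norm at most $2\|D\|\|\hat N\|/\sigma_r(Y)\le2\epsilon\|D\|$. ∎

**Lemma 2.2.** *If $p\ge C\kappa^2\nu\log n$, the following hold with probability at least $1-Cn^{-10}$.*

*(a) $\big|\|P_\Omega W\|^2-p\|W\|^2\big|\le\frac p{10}\|W\|^2$ for all $W\in\mathcal T_M$.*

*(b) $|\Omega\cap(I\times J)|\le2p|I||J|+8(|I|+|J|)\log n$ for all index sets $I,J$.*

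*(c) Each row and column of $P_\Omega M$ has squared norm at most $2p\nu\sigma_1^2$.*

*(d) $\|p^{-1}P_\Omega M-M\|_2\le C\sigma_1\sqrt{\nu/p}$.*

*(e) $Y_{sp}$ is incoherent and $\|Y_{sp}-M\|\le C\sigma_1\sqrt{r\nu/p}$.*

*Proof.* See Appendix A.1. ∎

## 3 The bias of the Lanczos projection

We work in exact arithmetic. Given a matrix $G$, draw $u_1$ uniformly from the unit sphere and set $v_0=0$. Lanczos bidiagonalization generates orthonormal vectors by

$$\alpha_\ell v_\ell=G^Tu_\ell-\beta_\ell v_{\ell-1},\qquad\beta_{\ell+1}u_{\ell+1}=Gv_\ell-\alpha_\ell u_\ell .$$

If a coefficient vanishes, the process continues with a uniformly random unit vector orthogonal to the previous ones, or with the zero vector if there is none.

In matrix form, $GV_\ell=U_{\ell+1}B_\ell$, where $B_\ell$ is the bidiagonal matrix of coefficients. For $r\le\ell\le n_2$, the inexact projection is

$$W^\ell=U_{\ell+1}[B_\ell]_1V_\ell^T=G\,\Pi_\ell .$$

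Here $\Pi_\ell$ is the orthogonal projector onto the image under $V_\ell$ of the leading $r$-dimensional right singular space of $B_\ell$. At $\ell=n_2$ the projection is exact and is always accepted.

By a *stopping rule* we mean any choice of an index $\bar\ell$ that depends only on the coefficients $\alpha_j,\beta_j$ and on data fixed before $u_1$ is drawn. The criteria of [5] are of this kind. They involve only such data, the singular values of $B_\ell$, and the quantities

$$\|G-U_{\ell+1}B_\ell V_\ell^T\|^2=\|G\|^2-\|B_\ell\|^2,\qquad\|G-W^\ell\|^2=\|G\|^2-\|[B_\ell]_1\|^2 .$$

**Theorem 3.1.** *Let $\sigma_r(G)>0$. For every stopping rule, the error $\xi=W^{\bar\ell}-[G]_1$ satisfies*

$$\|\mathbb E\,\xi\|\le\frac{\mathbb E\|\xi\|^2}{\sigma_r(G)}.$$

*Proof.* Write $\hat Y=[G]_1=\hat U\hat\Sigma\hat V^T$, $N=G-\hat Y$, $\hat\Pi=\hat V\hat V^T$ and $\Pi=\Pi_{\bar\ell}$. The reflections $R_1=2\hat U\hat U^T-I$ and $R_2=2\hat\Pi-I$ satisfy $R_1G=GR_2$.

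It follows that $(R_1u_j,R_2v_j)_j$ is again a Lanczos sequence for $G$, with the same law and the same coefficients. In particular it has the same stopping index. Therefore $\xi$ and $R_1\xi R_2$ have the same law, and $\mathbb E\xi=\mathbb E\xi'$ with $\xi'=\frac12(\xi+R_1\xi R_2)$.

Since $R_1\hat Y=\hat Y$ and $R_1N=-N$, we have

$$\xi=-\hat Y(I-\Pi)+N\Pi,\qquad\xi'=-\hat Y(I-\Pi)\hat\Pi+N\Pi(I-\hat\Pi).$$

In each sum the two terms have orthogonal column spaces. Both $\Pi$ and $\hat\Pi$ have rank $r$, so $s:=\|(I-\Pi)\hat\Pi\|=\|\Pi(I-\hat\Pi)\|$. Consequently $\|\xi'\|\le s\|\xi\|$. Finally, $\sigma_r(G)s\le\|\hat Y(I-\Pi)\|\le\|\xi\|$. ∎

A *Lanczos run* is a monotone run in which Step 2 is computed in this way, with fresh random vectors at each iteration. This covers the stopping criteria of [5] for every $\zeta$.

## 4 Exact recovery

In this section we assume

$$p\ge C_0\,\kappa^2\nu\log^2n,\tag{4.1}$$

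where $C_0$ is sufficiently large in terms of $\lambda$ and $\mu$. In particular $p\ge1/n$. We fix a set $\Omega$ for which Lemma 2.2 holds. In the lemmas and proofs we scale $M$ so that $\sigma_r=1$.

### 4.1 An error bound

We measure the loss of incoherence by the convex function

$$\Phi_\tau(Y)=\sum_i(\|Y^Te_i\|-\tau)_+^2+\sum_j(\|Ye_j\|-\tau)_+^2 .$$

Let $\delta\le1/100$ be a sufficiently small absolute constant. We call $Y\in\mathcal C_r$ *regular* if $E=Y-M$ satisfies

$$\|E\|\le\delta,\qquad\tfrac p2\|E\|^2\le\|P_\Omega E\|^2\le2p\|E\|^2,\qquad\|P_YP_\Omega E\|\ge\tfrac p2\|E\|.\tag{4.2}$$

**Lemma 4.1.** *Let $\kappa\sqrt\nu\le\tau\le\delta\sqrt{p/\log n}$. Every $Y\in\mathcal C_r$ with $\|Y-M\|\le\delta$ and $\Phi_\tau(Y)\le\delta^2p$ is regular. In particular, $Y\in\mathcal C_r$ is regular if $\|Y-M\|^2\le\delta^2p/2$.*

*Proof.* Set $K=U^TYV$, $A=(I-UU^T)YV$ and $B=(I-VV^T)Y^TU$. Then $\|K^{-1}\|_2\le2$ and $\|A\|,\|B\|\le\|E\|$. Since $Y$ has rank $r$,

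$$Y=UKV^T+AV^T+UB^T+AK^{-1}B^T .$$

Thus $E=P_ME+AK^{-1}B^T$. Differentiating this parametrization in the direction $(K-\Sigma,A,B)$ shows that $\mathcal T_Y$ contains

$$\Xi=P_ME+AK'B^T,\qquad K'=2K^{-1}-K^{-1}(K-\Sigma)K^{-1},\qquad\|K'\|_2\le5 .$$

Let $s_i$ and $t_j$ be the squared row norms of $A$ and $B$. Let $s_i'$ and $t_j'$ be their minima with $18\tau^2$. We have $\sqrt{s_i}\le\|Y^Te_i\|+2\tau$, and likewise for $t_j$. Hence $\|s-s'\|_1+\|t-t'\|_1\le2\Phi_\tau(Y)$.

Integrating Lemma 2.2(b) over the level sets of $s'$ and $t'$ gives

$$\sum_{(i,j)\in\Omega}s_i't_j'\le2p\|s\|_1\|t\|_1+144\,\tau^2(\|s\|_1+\|t\|_1)\log n .$$

Therefore

$$\sum_{(i,j)\in\Omega}s_it_j\le\big(2p\delta^2+288\tau^2\log n+2\Phi_\tau(Y)\big)\|E\|^2\le292\,\delta^2p\|E\|^2 .$$

So $P_\Omega E$ and $P_\Omega\Xi$ lie within $90\delta\sqrt p\|E\|$ of $P_\Omega P_ME$, while $E$ and $\Xi$ lie within $5\delta\|E\|$ of $P_ME$. For small $\delta$, Lemma 2.2(a) now gives the two-sided bound in (4.2), and also $\langle P_\Omega E,\Xi\rangle\ge\frac p2\|E\|\|\Xi\|$. Since $\Xi\in\mathcal T_Y$, the last bound in (4.2) follows.

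For the final claim, take $\tau=\kappa\sqrt\nu$. This bounds the row and column norms of $M$, so $\Phi_\tau(Y)\le2\|E\|^2$. ∎

### 4.2 Growth of the row and column norms

Define

$$\tau_k^2=\kappa^2\nu(6+2pk),\qquad\Psi_k^2=\tfrac1\lambda\Phi_{\tau_k}(X^k)+\tfrac1\theta\Phi_{\tau_k}(Y^k).$$

Let $\hat\Psi_{k+1}$ be $\Psi_{k+1}$ with $\hat Y^{k+1}$ in place of $Y^{k+1}$. The next lemma says that only the errors $\xi_k$ can increase $\Psi_k$.

**Lemma 4.2.** *If $Y^0$ is incoherent, then $\Psi_0=0$. For every $k$,*

$$\hat\Psi_{k+1}\le\Psi_k,\qquad\Psi_{k+1}^2\le\hat\Psi_{k+1}^2+2\langle S_k,\xi_k\rangle+C\|\xi_k\|^2,$$

*where $S_k$ is determined before Step 2 and $\|S_k\|\le C\hat\Psi_{k+1}$. In particular, $\Psi_{k+1}\le\Psi_k+C\|\xi_k\|$.*

*Proof.* By Lemma 2.2(c), $\mathcal P_{\mathcal C}$ increases the squared norm of any row or column by at most $a=2p\kappa^2\nu$. This gives $\Psi_0=0$. Since $\sqrt{s^2+a}-\sqrt{\tau^2+a}\le(s-\tau)_+$ for $s\ge0$, it also gives $\Phi_{\tau_{k+1}}(\mathcal P_{\mathcal C}W)\le\Phi_{\tau_k}(W)$.

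Truncation of the SVD increases no row or column norm, because $[G]_1=\hat U\hat U^TG=G\hat V\hat V^T$. By convexity,

$$\Phi_{\tau_{k+1}}(X^{k+1})\le\frac{\Phi_{\tau_k}(X^k)+\lambda\Phi_{\tau_k}(Y^k)}{1+\lambda},$$

$$\Phi_{\tau_{k+1}}(\hat Y^{k+1})\le(1-\theta)\Phi_{\tau_k}(Y^k)+\theta\,\Phi_{\tau_{k+1}}(X^{k+1}).$$

Adding these inequalities with weights $1+1/\lambda$ and $1/\theta$ gives $\hat\Psi_{k+1}\le\Psi_k$.

Finally, if $\pi$ is the projection onto the ball of radius $\tau$, then $(\|z+e\|-\tau)_+^2\le\|z-\pi z+e\|^2$. Apply this with $\tau=\tau_{k+1}$ to each row and column of $\hat Y^{k+1}+\xi_k$, and expand the squares. ∎

**Lemma 4.3.** *Consider a run that satisfies (2.1) with some $\zeta\in[0,1]$, from an incoherent $Y^0$ with $\|E^0\|\le\delta/5$. Let $\bar k\le\infty$ be the first index for which $Y^k$ is not regular. Then $\bar k\ge1$ and $L_0\le p\|E^0\|^2$. Moreover:*

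*(i) For $k<\bar k$,*
$$\|\xi_k\|\le2\sqrt{1-\zeta}\,b_k,\quad -Q^{k+1}(\hat Y^{k+1})\ge cb_k^2,\quad pL_k\le C(b_k^2+\|Z^k\|^2),\quad\|E^k\|^2\le4L_k/p.$$

*(ii) If $L_0\le\delta^2p^2/50$, then $\bar k=\infty$.*

*(iii) Let $c_1\in(0,1)$, and let $C_0$ be large enough in terms of $c_1$. If $L_k\le n^{10}(1-c_1p)^kL_0$ and $\Psi_k\le\delta\sqrt p$ for all finite $k\le\bar k$, then $\bar k=\infty$.*

*Proof.* By Lemma 4.1, $Y^0$ is regular. Since $Z^0=0$, this gives the bound on $L_0$.

For $k<\bar k$, (2.5) allows us to apply Lemma 2.1 to $Y^k$ and $G^k$ with $\epsilon=1/10$. Its first part and (2.1) give

$$0.8\,b_k^2\le-2\theta Q^{k+1}(\hat Y^{k+1})\le1.2\,b_k^2,\qquad0.8\|\xi_k\|^2\le-2\theta(1-\zeta)Q^{k+1}(\hat Y^{k+1}).$$

Its second part, with (2.3) and (4.2), gives $\frac p2\|E^k\|\le2b_k/\theta+\|Z^k\|$. Item (i) follows from these bounds, (2.3) and (4.2).

Suppose that $\bar k<\infty$. By (i) and (2.5), $\|E^{\bar k}\|\le5\sqrt{L_{\bar k-1}/p}\le\delta$. The last claim of Lemma 4.1 then forces $L_{\bar k-1}>\delta^2p^2/50$, which proves (ii).

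Under the hypotheses of (iii), this lower bound implies $p\bar k\le Cc_1^{-1}\log n$. By (4.1), $\tau_{\bar k}\le\delta\sqrt{p/\log n}$. Since $\Phi_{\tau_{\bar k}}(Y^{\bar k})\le\Psi_{\bar k}^2\le\delta^2p$, Lemma 4.1 shows that $Y^{\bar k}$ is regular, a contradiction. ∎

### 4.3 Convergence results

**Theorem 4.4.** *Let $Y^0$ be incoherent with $\|Y^0-M\|\le c\,\sigma_r/\log n$. For any Lanczos run, with probability at least $1-Cn^{-10}$ over the random vectors,*

$$\|Y^k-M\|\le2\min\{1,\;n^5(1-cp)^k\}\,\|Y^0-M\|\qquad\text{for all }k.$$

*The constants do not depend on the stopping rule or on $\zeta$.*

*Proof.* We may assume that $L_0>0$. We verify the two hypotheses of Lemma 4.3(iii). Let $\mathbb E_k$ denote expectation conditional on the iterations that produced $Y^0,\dots,Y^k$.

For $k<\bar k$ we have $\|\xi_k\|\le2b_k$, $b_k\le3\delta$ and $\sigma_r(G^k)\ge4/5$. Theorem 3.1 and Jensen's inequality give

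$$\|\mathbb E_k\xi_k\|\le5b_k^2,\qquad\mathbb E_k\|Y^{k+1}-Y^k\|^2\ge(b_k-5b_k^2)^2\ge b_k^2/4.\tag{4.3}$$

*Decay of $L_k$.* By (2.4), (4.3) and Lemma 4.3(i), $\mathbb E_kL_{k+1}\le(1-c_1p)L_k$ for $k<\bar k$, where $c_1$ depends only on $\lambda$ and $\mu$. Thus $(1-c_1p)^{-k}L_k\mathbf 1_{\{k\le\bar k\}}$ is a nonnegative supermartingale. By the maximal inequality, it stays below $n^{10}L_0$ with probability at least $1-n^{-10}$.

*Size of $\Psi_k$.* Let $h_k=(1+\Psi_k^2/L_0)^{1/2}$. Lemma 4.2 and the concavity of the square root give, for $k<\bar k$,

$$h_{k+1}\le h_k+\frac{\langle S_k',\xi_k\rangle}{\sqrt{L_0}}+\frac{C_1b_k^2}{L_0},\qquad S_k'=\frac{S_k}{(L_0+\hat\Psi_{k+1}^2)^{1/2}},\qquad\|S_k'\|\le C .$$

Set $H_k=h_k+2\mu C_2L_k/L_0$. By (2.4),

$$H_{k+1}-H_k\le D_k:=\frac{\langle S_k',\xi_k\rangle}{\sqrt{L_0}}+\frac{C_1b_k^2-C_2\|Y^{k+1}-Y^k\|^2}{L_0}.$$

By (4.3) and $L_0\le1$, a large constant $C_2$ ensures $\mathbb E_kD_k\le-b_k^2/L_0$. By (2.5) and $\|\xi_k\|\le2b_k$, we also have $|D_k|\le Cb_k/\sqrt{L_0}\le3C$. Hence, for a small constant $c_2$,

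$$\mathbb E_ke^{c_2D_k}\le1+c_2\mathbb E_kD_k+c_2^2\mathbb E_kD_k^2\le1 .$$

So $\exp(c_2H_{\min\{k,\bar k\}})$ is a supermartingale with initial value at most $C$.

If $\Psi_k>\delta\sqrt p$, then $H_k\ge\delta/\|E^0\|$. By the maximal inequality, this happens for some $k\le\bar k$ with probability at most $C\exp(-c_2\delta/\|E^0\|)\le Cn^{-10}$.

Outside the two exceptional events, $\bar k=\infty$. The claim follows from $\|E^k\|^2\le4L_k/p$, the monotonicity of $L_k$, and $L_0\le p\|E^0\|^2$. ∎

The proof uses only monotonicity and the bias bound, so it applies to any randomized solver with these two properties. For a general admissible solver the errors may add up linearly.

**Theorem 4.5.** *Let $Y^0$ be incoherent, with $\|Y^0-M\|\le c\sigma_r$ and $(1-\zeta)\|Y^0-M\|^2\le cp\sigma_r^2$. Then every admissible run satisfies*

$$\|Y^k-M\|\le2(1-c\zeta p)^k\|Y^0-M\|\qquad\text{for all }k.$$

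*Proof.* By (2.1), (2.4) and Lemma 4.3(i),

$$L_k-L_{k+1}\ge c\zeta(b_k^2+pL_k)\qquad(k<\bar k).$$

It therefore suffices to show that $\bar k=\infty$. If $\zeta\le1/2$, this is Lemma 4.3(ii).

If $\zeta>1/2$, then $L_k-L_{k+1}\ge cb_k\sqrt{pL_k}$, so $b_k\le C(\sqrt{L_k}-\sqrt{L_{k+1}})/\sqrt p$. Hence, for $k\le\bar k$,

$$\Psi_k\le C\sqrt{1-\zeta}\sum_{j<k}b_j\le C\sqrt{1-\zeta}\,\|E^0\|\le\delta\sqrt p,$$

and Lemma 4.3(iii) applies. ∎

**Corollary 4.6.** *Let $p\ge C\kappa^2r\nu\log^2n$ and $Y^0=Y_{sp}$.*

*(i) With probability at least $1-Cn^{-10}$, a Lanczos run converges to $M$ and reaches relative accuracy $\varepsilon$ within $Cp^{-1}\log(n/\varepsilon)$ iterations.*

*(ii) If also $p^2\ge C(1-\zeta)\kappa^2r\nu$, then with probability at least $1-Cn^{-10}$ every admissible run converges linearly to $M$.*

*Proof.* Combine Lemma 2.2(e) with Theorems 4.4 and 4.5. ∎

## 5 Divergence below $n^{3/2}$ observed entries

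Let $M=\mathbf 1\mathbf 1^T\in\mathbb R^{n\times n}$, so that $r=\kappa=1$, $\nu=1/n$ and $\sigma_1=n$. Write $d=np$ and $\Lambda=\log n$. By Corollary 4.6(ii), every admissible run from $Y_{sp}$ recovers $M$ when $d\ge C\sqrt n$.

**Theorem 5.1.** *Fix $\zeta\in(0,1)$ and $\varepsilon>0$, and let $\Lambda^6\le d\le\sqrt n/\Lambda^{10}$. The following holds with probability tending to one as $n\to\infty$. From every incoherent $Y^0$ with*

$$\Lambda^9\sqrt p\le\|Y^0-M\|/\|M\|\le1/\Lambda,\tag{5.1}$$

*and in particular from $Y_{sp}$, there is an admissible run such that $\|Y^k\|\to\infty$. This run satisfies $\|\xi_k\|\le\varepsilon b_k$ for all $k$, and $\xi_k=0$ for all large $k$.*

Together with Theorem 4.5, this identifies $\sqrt p\,\sigma_r$, up to logarithmic factors, as the distance from $M$ beyond which the inexactness conditions no longer guarantee recovery.

The idea of the proof is as follows. A row of size $K\sqrt d$ returns towards $M$ with speed proportional to $K^{-3}$, so it moves quickly only at the end of its return. We schedule the returns so that some row is always moving quickly. A small fraction of that motion is enough to pull all the waiting rows outwards. Eventually one row is too far out to come back.

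Throughout, $o(\cdot)$ refers to $n\to\infty$ and is uniform in time, in all indices and in $Y^0$. For vectors and matrices it refers to the norm. We write $a\asymp b$ if $ca\le b\le Ca$. Appendix A.2 shows that $Y_{sp}$ satisfies (5.1).

### 5.1 Construction of a curve

Let $m=\Lambda^3$ and $T_i=m(1+1/m)^i$. Let $N$ be the least index with $T_N\ge d^2/\Lambda^8$, and set $T=T_N$. Then $N\le2\Lambda^4$, $T\ge\Lambda^4$ and $T\asymp d^2/\Lambda^8$.

Number the rows from $0$ and let $S=\{0,\dots,N\}$. Let $J_i$ be the set of columns observed in row $i$, and set $J=\bigcup_{i\in S}J_i$. Write $A=P_\Omega M$ for the $0/1$ sampling matrix. With probability tending to one, Lemma 2.2 and the following three properties hold.

- All row and column sums of $A$ are $(1+o(1))d$. This is Chernoff's bound.
- The sets $J_i$, $i\in S$, are disjoint. The failure probability is at most $(N+1)^2d^2/n=o(1)$.
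- Each row outside $S$ has at most $\Lambda$ observed entries in $J$. Given $J$, this count is binomial with mean $o(1)$, so it exceeds $\Lambda$ with probability $o(1/n)$.

We fix such an $\Omega$. Lemma 2.2(d) and the Schur test give

$$\|A-pM\|_2\le C\sqrt d,\qquad\|A_{S^c,J}\|_2\le\sqrt{2d\Lambda}.\tag{5.2}$$

For $j\in J$, let $D_j=(1+o(1))d$ be the number of observed entries of column $j$ outside $S$.

The return of a single row is modeled by a planar system.

**Lemma 5.2.** *The system $K'=-Kh^2$, $h'=1-(1+K^2)h$ has a solution on $[-T,\infty)$ such that $K(0)=1$, $K$ decreases to $0$, and, with $s=Kh^2$,*

$$0\le h'\le s,\qquad\tfrac12\le(1+K^2)h\le1 .$$

*Moreover, $K(-u)\asymp(1+u)^{1/4}$ and $s(-u)\asymp(1+u)^{-3/4}$ for $0\le u\le T$.*

*Proof.* Start with $K$ large and $h=1/(1+K^2)$. Then $K>0$ and $0<h<1$ at all later times. The ratio $\varrho=h'/s$ starts at $0$ and satisfies

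$$\varrho'=2Kh(1-\varrho^2)-(1+K^2-h^2)\varrho,$$

so it stays in $[0,1]$. Hence $h\le1/(1+K^2)$ and $h'\le s\le1/2$, which gives the bounds on $h$.

Thus $-K'=s\asymp K/(1+K^2)^2$. Shift time so that $K(0)=1$ and integrate. If the initial $K$ is large enough, the solution is defined from time $-T$ onwards. ∎

Write $Y^0=x^0(y^0)^T$, where $x^0$ has mean one. Then

$$\|Y^0-M\|^2=n\|y^0-\mathbf 1\|^2+\|x^0-\mathbf 1\|^2\|y^0\|^2.\tag{5.3}$$

By (5.1), $\|x^0-\mathbf 1\|+\|y^0-\mathbf 1\|$ lies between $c\Lambda^9\sqrt d$ and $C\sqrt n/\Lambda$. By incoherence, the entries of $x^0$ and $y^0$ are bounded by $C$.

Let $u_*$ satisfy $K(u_*)=1/d$. We define $z(t)=(x(t),y(t))$ for $m-1\le t\le T+u_*$. *Block $i$*, for $i\in S$, consists of the coordinates $z_i=(x_i,(y_j)_{j\in J_i})$. All other coordinates form the *background*.

**Background.** Let $\alpha(t)$ and $\beta(t)$ be $e^{m-1-t}(x^0-\mathbf 1)$ and $e^{m-1-t}(y^0-\mathbf 1)$, with the entries in $S$ and in $J$, respectively, set to zero. On the background, put $x=\mathbf 1+\alpha$ and $y=\mathbf 1+\beta$.

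**Blocks.** For $t\ge m$, put

$$x_i=1-\sqrt d\,K_i,\qquad y_j=\frac{D_j+x_i}{D_j+x_i^2}+w_i\quad(j\in J_i).\tag{5.4}$$

For $i\ge1$, the numbers $K_i$ and $w_i$ are the values of $K$ and of $w=h-1/(1+K^2)$ at

$$u_i(t)=\max\{t-T_i,\,-t\}.$$

Thus block $i$ follows the orbit backwards until time $T_i/2$ and forwards afterwards. For $i=0$, set $w_0=0$ and $K_0=10\sqrt d\,\min\{t/T,1\}^{1/4}$.

On $[m-1,m]$, each block moves linearly from its values in $(x^0,y^0)$ to its values at time $m$.

The curve $\Gamma=xy^T$ is continuous and piecewise smooth, and it starts at $Y^0$. The next lemma shows that it is almost a gradient curve.

**Lemma 5.3.** *Let $g=P_\Gamma P_\Omega(\Gamma-M)$ and $v=\|\dot z\|$. Then $v>0$, $\|\dot\Gamma\|=(1+o(1))\sqrt n\,v$, and*

$$g=-p\dot\Gamma+o(p\|\dot\Gamma\|),\qquad\|\Gamma-M\|=o(n),\qquad\|P_\Omega P_\Gamma\|_2=o(1).$$

*Proof.* Let $F(z)=\frac12\|P_\Omega(xy^T-M)\|^2$ and $\rho=\|(\alpha,\beta)\|$, so that $0<\rho\le v$. Denote by $\bar\alpha,\bar\beta$ the means of $\alpha,\beta$. We have $\rho=o(\sqrt n)$. Since $x^0$ has mean one and bounded entries, $\sqrt n|\bar\alpha|=o(\rho)$.

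The entries of $\alpha,\beta,y$ are bounded, and $|x_i|\le Cd$ on $S$. Hence $\|x-\mathbf 1\|+\|y-\mathbf 1\|=o(\sqrt n)$, which gives $\|\Gamma-M\|=o(n)$.

*Step 1: splitting the gradient.* With entrywise products and powers, the first bound in (5.2) gives

$$\nabla_xF(\mathbf 1+\alpha,\mathbf 1+\beta)=\alpha\circ A(\mathbf 1+\beta)^2+A(\beta+\beta^2)=d(\alpha+\bar\beta\mathbf 1)+o(d\rho).$$

Likewise $\nabla_yF(\mathbf 1+\alpha,\mathbf 1+\beta)=d\beta+o(d\rho)$.

Now insert the blocks. The derivatives in $y_j$, $j\notin J$, are unchanged. The derivative in $x_l$, $l\notin S$, changes by

$$\sum_{j\in J}A_{lj}\big[\alpha_l(y_j^2-1)+y_j(y_j-1)\big].$$

The first summands contribute a vector of norm $O(\Lambda\rho)$. For $j\in J_i$,

$$\partial_{y_j}F=(D_j+x_i^2)y_j-(D_j+x_i)+\sum_{l\notin S}A_{lj}\big[(2\alpha_l+\alpha_l^2)y_j-\alpha_l\big].$$

By (5.2), the last sums contribute $O(\sqrt{d\Lambda}\,\rho)$. Consequently,

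$$\nabla F=d(\alpha+\bar\beta\mathbf 1,\beta)+\sum_{i\in S}\phi_i+\psi+o(d\rho),\qquad\|\psi\|\le\sqrt{2d\Lambda}\,\big\|(y_j(y_j-1))_{j\in J}\big\|.$$

Here $\phi_i$ is supported on block $i$. Its $x_i$-entry is $\sum_{j\in J_i}(x_iy_j-1)y_j$ and its $y_j$-entry is $(D_j+x_i^2)y_j-(D_j+x_i)$.

In Steps 2 and 3 we show that $\sum_i(\phi_i+d\dot z_i)$ and $\psi$ are $o(dv)$. Since $\dot z=-(\alpha,\beta)$ on the background, this yields

$$\nabla F=-d\dot z+(d\bar\beta\mathbf 1,0)+o(dv).\tag{5.5}$$

*Step 2: blocks $i\ge1$ for $t\ge m$.* We drop the index $i$ and use primes for derivatives along the orbit. We have $K\le C\sqrt d/\Lambda^2$, so

$$D_j+x=(1+o(1))d,\qquad D_j+x^2=(1+o(1))d(1+K^2).$$

Also $w=-h'/(1+K^2)$, so $|w|\le s\le Kh$. Then (5.4) and Lemma 5.2 give

$$y_j=(1+o(1))h,\qquad xy_j-1=-(1+o(1))\sqrt d\,Kh,\qquad(D_j+x^2)w=-(1+o(1))\,d\,h'.$$

Moreover,

$$\frac{\partial}{\partial K}\frac{D_j+x}{D_j+x^2}=-\frac{2dD_jK}{(D_j+x^2)^2}+\frac{\sqrt d}{D_j+x^2}=\frac{\partial}{\partial K}\frac1{1+K^2}+o(1).$$

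Hence $x'=\sqrt d\,s$ and $y_j'=h'+o(s)$. It follows that

$$\|z_i'\|\asymp\sqrt d\,s,\qquad\phi_i=-d\,z_i'+o(d\|z_i'\|).\tag{5.6}$$

So the blocks that move forwards contribute $o(dv)$ to $\sum_i(\phi_i+d\dot z_i)$.

Finally, $|y_j-1|\le C\min\{K,1\}$, so $|y_j(y_j-1)|\le C(1+K)s$. Together, the blocks $i\ge1$ contribute at most $C\sqrt{d\Lambda}\,(\sqrt d/\Lambda^2)\,v=o(dv)$ to $\psi$.

*Step 3: the remaining terms.* For $t\ge m$, block $0$ satisfies $|y_j|\le C/K_0^2$ and $|x_0y_j-1|\le C\sqrt d/K_0$. Hence $\phi_0$ and the contribution of this block to $\psi$ are $O(\sqrt\Lambda\,d^{3/2}K_0^{-3})$. We distinguish three time intervals.

If $m\le t\le T$, some $i\ge1$ has $0\le T_i-t\le t/m$. By Lemma 5.2,

$$v\ge c\sqrt d\,(m/t)^{3/4}=c\,\Lambda^{9/4}\sqrt d\,t^{-3/4}.$$

The blocks that move backwards have $u_i=-t$, so their joint speed is $O(\sqrt{Nd}\,t^{-3/4})=o(v)$. By (5.6), they contribute $o(dv)$. Since $K_0\asymp\Lambda^2t^{1/4}$, block $0$ has speed $O(\Lambda^2\sqrt d\,t^{-3/4})=o(v)$, and its gradient terms are $o(dv)$.

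If $t\ge T$, no block moves backwards and block $0$ is at rest, with gradient terms $O(\sqrt\Lambda)$. Block $N$ has $1/d\le K\le1$, so $dv\ge c\sqrt d\ge c\Lambda^3$.

If $t\le m$, then $v\ge\rho\ge c\Lambda^9\sqrt d$, because the entries removed from $(x^0-\mathbf 1,y^0-\mathbf 1)$ have norm $O(\sqrt{Nd})$. On the other hand, $|x_i|$ and $\|\dot z_i\|$ are $O(\Lambda^3\sqrt d)$, so $\|\phi_i\|=O(\Lambda^6d^{3/2})$. The blocks are disjoint, so all block terms together, and $\psi$, are $O(\Lambda^8d^{3/2})=o(dv)$. This proves (5.5).

*Step 4: passage to matrices.* The blocks contain $o(n)$ coordinates. Therefore

$$\langle\dot x,x\rangle=o(\sqrt n\,v),\qquad\langle\dot y,y\rangle=-n\bar\beta+o(\sqrt n\,v).$$

Since $\dot\Gamma=\dot xy^T+x\dot y^T$, this gives $\|\dot\Gamma\|^2=(1+o(1))nv^2$. For $W=P_\Omega(\Gamma-M)+p\dot\Gamma$, (5.5) gives

$$Wy=\nabla_xF+p\|y\|^2\dot x+p\langle\dot y,y\rangle x=o(dv),$$

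and similarly $W^Tx=o(dv)$. Hence $g+p\dot\Gamma=P_\Gamma W=o(dv/\sqrt n)=o(p\|\dot\Gamma\|)$.

Finally, a tangent matrix can be written as $a_1y^T+xa_2^T$ with $a_2\perp y$. Its norm is at least $c\sqrt n(\|a_1\|+\|a_2\|)$. Each column is observed in at most one row of $S$, so the observed part has norm at most $Cd(\|a_1\|+\|a_2\|)$. Thus $\|P_\Omega P_\Gamma\|_2\le Cd/\sqrt n=o(1)$. ∎

### 5.2 From the curve to an admissible run

**Lemma 5.4.** *There are times $m-1=t_0<\dots<t_{k_*}$, with $0\le T+u_*-t_{k_*}\le p$, such that the iterates $Y^k=\Gamma(t_k)$ satisfy (2.1), (2.2) and $\|\xi_k\|=o(b_k)$ for $k<k_*$. Moreover, $\|Z^k\|\le C\|g(t_k)\|$ for $k\le k_*$.*

*Proof.* The tangent projector satisfies $\|\dot P_\Gamma\|_2\le2\|\dot\Gamma\|/\sigma_1(\Gamma)$ [18, Lemma 4.1]. By Lemma 5.3,

$$\dot g=\dot P_\Gamma P_\Omega(\Gamma-M)+P_\Gamma P_\Omega\dot\Gamma=o(\|\dot\Gamma\|)=o(\|g\|/p).$$

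So the relative change of $g$ over any time interval of length $p$ is $o(1)$. Define

$$\omega_0=0,\qquad\gamma_k=\theta(1-\omega_k),\qquad\omega_{k+1}=\frac{\omega_k+\gamma_k}{1+\lambda},\qquad t_{k+1}=t_k+p\gamma_k,$$

and stop at the last $t_k\le T+u_*$. By induction, $0\le\omega_k\le1/(1+\lambda)$, so $c\le\gamma_k\le1$. With $g_k=g(t_k)$, we get

$$Y^{k+1}-Y^k=-\gamma_kg_k+o(\|g_k\|).$$

Step 1 of the algorithm gives $Z^0=0$ and

$$(1+\lambda)Z^{k+1}=Z^k-P_{\bar\Omega}(Y^{k+1}-Y^k).$$

Also $P_\Omega g_k=o(\|g_k\|)$. Hence $\epsilon_k=\|Z^k-\omega_kg_k\|/\|g_k\|$ satisfies

$$\epsilon_0=0,\qquad\epsilon_{k+1}\le\frac{1+o(1)}{1+\lambda}\,\epsilon_k+o(1),$$

and so $\epsilon_k=o(1)$ uniformly in $k$.

By (2.3), $\|G^k-Y^k\|=o(n)$ and $P_{Y^k}(G^k-Y^k)=-\gamma_kg_k+o(\|g_k\|)$. Lemma 2.1(ii) now gives $\hat Y^{k+1}-Y^k=-\gamma_kg_k+o(\|g_k\|)$. Therefore $\|\xi_k\|=o(b_k)$.

By Lemma 2.1(i), both $Q^{k+1}(\hat Y^{k+1})$ and $Q^{k+1}(Y^{k+1})$ equal $-(1+o(1))b_k^2/(2\theta)$. Since $\zeta<1$ is fixed, (2.1) and (2.2) hold for large $n$. ∎

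### 5.3 Proof of Theorem 5.1

We follow the run of Lemma 5.4 up to $k_*$ and use exact projections afterwards.

Let $I'$ be the set of rows other than $0$, and let $J'$ be the complement of $J_0$. Let $E'$ be the submatrix of $Y-M$ on $I'\times J'$. Every observed entry lies either in this submatrix or in a column of $J_0$. Those columns contain $q=\sum_{j\in J_0}(D_j+1)\le2d^2$ observed entries.

*The state at $k_*$.* At this time $x_0=1-10d$ and $\rho=o(1/n)$. Since $|K'|\le K$, we also have $K_i\le3/d$ for $i\ge1$. Hence

$$\|x_{I'}-\mathbf 1\|^2+\|y_{J'}-\mathbf 1\|^2+v^2\le CN/d=o(1).$$

It follows that $\|E'\|=o(\sqrt n)$, $\|P_\Omega E'\|^2=o(d)$ and $\|Z^{k_*}\|=o(1)$. The squared residual of a column $j\in J_0$ is

$$D_j+1-\frac{(D_j+x_0)^2}{D_j+x_0^2}+o(1)=D_j+1-0.81+o(1).$$

By (2.3) and the monotonicity of $L_k$,

$$\|P_\Omega E^k\|^2\le2L_k\le q-0.8\,d\qquad(k\ge k_*).\tag{5.7}$$

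*An invariant region.* From now on, write each iterate as $xy^T$ with $x_{I'}$ of mean one. We claim that all iterates with $k\ge k_*$ satisfy

$$\|E'\|\le\sqrt n,\qquad x_0\le-3d.\tag{5.8}$$

This holds at $k_*$. Assume that it holds at $k$, and consider the next iterate.

By (2.5) and (5.7), the step has norm at most $3d=o(\sqrt n)$. So $\|E'\|\le2\sqrt n$, and the identity (5.3) for the submatrix gives $\|x_{I'}-\mathbf 1\|+\|y_{J'}-\mathbf 1\|\le C$.

The number $x_0$ is the mean of $Y$ over $\{0\}\times J'$ divided by its mean over $I'\times J'$. The first mean changes by $o(1)$ in one step, and the second is $1+o(1)$ at both iterates. Thus $x_0\le-2d$.

For $j\in J_0$, set

$$\eta_j=\sum_{l\in I'}A_{lj}x_l=(1+o(1))d,\qquad\chi_j=\sum_{l\in I'}A_{lj}x_l^2 .$$

Whatever the value of $y_j$, the squared residual of column $j$ is at least $D_j+1-(x_0+\eta_j)^2/(x_0^2+\chi_j)$. So (5.7) implies

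$$\|P_\Omega E'\|^2+0.8\,d\le\sum_{j\in J_0}\Big(1-\frac{\eta_j}{|x_0|}\Big)^2.$$

If $|x_0|\le3d$, the right-hand side is at most $(4/9+o(1))d$, which is impossible. Hence $x_0\le-3d$. In any case the right-hand side is at most $(1+o(1))d$, so $\|P_\Omega E'\|^2\le(0.2+o(1))d$.

Extend $x_{I'}$ and $y_{J'}$ by ones, and let $\tilde Y$ be the resulting rank-one matrix. Then $\|\tilde Y-M\|\le C\sqrt n=o(\sqrt p\,\sigma_1)$, so Lemma 4.1 applies after scaling. Each row in $I'$ has at most $\Lambda$ observed entries in $J_0$. Therefore

$$\tfrac p2\|E'\|^2\le\|P_\Omega(\tilde Y-M)\|^2\le\|P_\Omega E'\|^2+C\Lambda\le d/4 .$$

This gives $\|E'\|\le\sqrt n$ and proves the claim.

*No accumulation points.* By (2.4), $Z^k\to0$ and $b_k\to0$. Lemma 2.1(ii) and (2.3) then give $P_{Y^k}P_\Omega E^k\to0$. So any accumulation point $xy^T$ satisfies (5.8) and $\nabla F=0$.

For $j\in J_0$, the equation $\partial_{y_j}F=0$ gives

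$$y_j=\frac{x_0+\eta_j}{x_0^2+\chi_j}<0,\qquad x_0y_j-1=\frac{x_0\eta_j-\chi_j}{x_0^2+\chi_j}<0 .$$

Hence $\partial_{x_0}F=\sum_{j\in J_0}(x_0y_j-1)y_j>0$, a contradiction. Therefore $\|Y^k\|\to\infty$. ∎

## 6 Conclusions and perspectives

From the spectral starting point, iRAPM with randomly started Lanczos projections recovers an incoherent low-rank matrix from a number of entries nearly linear in $n$, for every tolerance. The inexactness conditions alone guarantee recovery only from about $n^{3/2}$ entries. The difference comes from the symmetry of the Lanczos errors, which those conditions do not capture.

The divergence theorem is asymptotic and makes no claim at the matrix sizes tested in [5]. The recovery theorems do not cover the unscaled starting point used there, or finite precision arithmetic. It also remains open whether the dependence on $r$ can be made linear, and whether warm-started solvers, for which the symmetry argument fails, enjoy the same guarantee.

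## Appendix A Additional proofs

We use two known inequalities.

- *Matrix Bernstein inequality* [16]. Let $W_j$ be independent centered matrices of dimensions at most $n^2$. Suppose that $\|W_j\|_2\le K$ and that $\|\sum\mathbb EW_jW_j^T\|_2$ and $\|\sum\mathbb EW_j^TW_j\|_2$ are at most $s^2$. Then $\|\sum W_j\|_2\le C(s\sqrt{\log n}+K\log n)$ with probability at least $1-n^{-12}$.

- *Bandeira–van Handel inequality* [3, Corollary 3.12 and Remark 3.13]. Let $H\in\mathbb R^{n_1\times n_2}$ have independent centered entries bounded by $K$. Suppose that the variances in each row and column sum to at most $s^2$. Then $\|H\|_2\le C(s+K\sqrt{\log n})$ with probability at least $1-n^{-12}$.

### A.1 Proof of Lemma 2.2

*Item (a)* goes back to [7]. Since $\|P_M(e_ie_j^T)\|^2\le2\nu$, it follows from Bernstein's inequality for $P_MP_\Omega P_M-pP_M$, with $K=2\nu$ and $s^2=2p\nu$.

*Item (b).* A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. So the bound fails for given nonempty $I,J$ with probability at most $n^{-8(|I|+|J|)}$. There are at most $n^{a+b}$ pairs with $|I|=a$ and $|J|=b$, and a union bound concludes.

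*Items (c) and (d).* We have $|M_{ij}|\le\nu\sigma_1$, and the rows and columns of $M$ have squared norm at most $\nu\sigma_1^2$. Item (c) follows from the scalar Bernstein inequality. Item (d) follows from the Bandeira–van Handel inequality with $s^2=\nu\sigma_1^2/p$ and $K=\nu\sigma_1/p$.

*Item (e).* Scale so that $\sigma_r=1$ and write $G=p^{-1}P_\Omega M=M+H$. The error bound follows from (d) and $\|Y_{sp}-M\|\le2\sqrt{2r}\|H\|_2$.

For incoherence we use a leave-one-out argument in the spirit of [1]. Let $\epsilon=1/20$ and $\tau=\kappa\sqrt\nu$. By the assumption on $p$, we may suppose that $\|H\|_2\le\epsilon$ and $\tau\le\epsilon$. Let $\Theta$ be the largest row or column norm of $Y_{sp}$.

Denote by $g_i,m_i,h_i$ the $i$th rows of $G,M,H$, written as column vectors. Let $G_i$ be $G$ with row $i$ replaced by $m_i^T$. Let $\hat V$ and $V_i$ contain the leading $r$ right singular vectors of $G$ and $G_i$. Then $\|\hat V^Tg_i\|$ is the norm of row $i$ of $Y_{sp}$, and the rows of $\hat V$ have norm at most $2\Theta$.

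We have $G^TG-G_i^TG_i=g_ig_i^T-m_im_i^T$, $\|g_i\|\le2\epsilon$ and $\sigma_r(G)^2-\sigma_{r+1}(G_i)^2\ge1/2$. The Davis–Kahan $\sin\theta$ theorem gives

$$\|\hat V\hat V^T-V_iV_i^T\|_2\le2\|(g_ig_i^T-m_im_i^T)\hat V\|_2\le4\epsilon(\Theta+\tau).$$

So the largest row norm $w_i$ of $V_i$ is at most $3(\Theta+\tau)$.

The vector $h_i$ is independent of $V_i$. By Bernstein's inequality, with probability at least $1-n^{-12}$,

$$\|V_i^Th_i\|\le Cw_i\kappa\Big(\sqrt{\nu\log n/p}+\nu\log n/p\Big)\le\epsilon w_i .$$

Hence $\|\hat V^Tg_i\|\le\tau+4\epsilon(\Theta+\tau)$. The same argument applies to columns. After a union bound, $\Theta\le\tau+4\epsilon(\Theta+\tau)$, and so $\Theta\le2\tau$. ∎

### A.2 The spectral starting point satisfies (5.1)

Let $M=\mathbf 1\mathbf 1^T$, $E=Y_{sp}-M$ and $R=G-Y_{sp}=H-E$. By Lemma 2.2, $\|E\|$ and $\|R\|_2$ are at most $Cn/\sqrt d$. Since $RY_{sp}^T=0$,

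$$\sqrt n\,\|R\mathbf 1\|=\|RM^T\|=\|RE^T\|\le Cn^2/d .$$

The entries of $pH\mathbf 1$ are independent centered binomial variables with variance $d(1-p)$ and fourth moment $O(d^2)$. By Chebyshev's inequality, $\|H\mathbf 1\|^2\ge n^3/(2d)$ with probability tending to one. Therefore

$$\|E\|\ge\frac{\|H\mathbf 1\|-\|R\mathbf 1\|}{\sqrt n}\ge\frac n{2\sqrt d}.$$

So $\|E\|/\|M\|\asymp d^{-1/2}$, which implies (5.1) for $\Lambda^6\le d\le\sqrt n/\Lambda^{10}$ and large $n$. ∎
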